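# Exact Inference on the Optimal Assortment in Multinomial Logit Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the multinomial logit (MNL) model, the sign of a marginal revenue gap decides whether a product belongs to the optimal assortment. The existing test of this sign is asymptotic, and its guarantee requires more than $n^4$ customers for $n$ products. We ask whether there is an analogue of Fisher's exact test, and what exactness costs. From any log of offer sets, we construct a p-value that is exactly uniform when the gap vanishes, whatever the sample size and the preference scores. The idea is to add a random number of phantom purchases, generated from held-out customers, to the sales counts. Given the augmented counts, the number added follows a one-parameter exponential family with no nuisance parameter. For bounded score ratios and well-conditioned logs, the test comes arbitrarily close to the best possible power once each product is expected to sell many more than $\log^2 n$ units. A second exact test, built from the zeros of a matching polynomial, needs only many more than $\log n$ units and no bound on the condition number of the log.

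## 1 Introduction

A retailer choosing what to display must weigh each product's revenue against the sales it draws from the others. In the MNL model, product $i\in[n]$ has a known revenue $r_i$ and an unknown preference score $u_i>0$. A customer shown the set $S$ buys $i\in S$ with probability $u_i/(1+\sum_{j\in S}u_j)$. Label the products so that $r_1\ge\dots\ge r_n>0$. By Talluri and van Ryzin (2004), the smallest revenue-maximizing assortment is $S^*=[K^*]$, and $k\in S^*$ exactly when the marginal revenue gap
$$\Delta_k=\sum_{i<k}(r_i-r_k)u_i-r_k \tag{1}$$
is negative.

Shen, Chen, Fang and Lu (2023) used these gaps to test properties of $S^*$ from a historical log of $L$ customers. Their bootstrap test is asymptotically valid when the scores have bounded ratios, $r_1/r_n\lesssim\sqrt n$, and
$$\underline\lambda L\gg \kappa_{\mathcal E}^7\,n^3\log^3 n. \tag{2}$$
Here $\underline\lambda\le 1/n$ is the spectral gap of a comparison Laplacian of the log, and $\kappa_{\mathcal E}\ge1$ is its condition number. Already for $n=30$, the quantity $n^4\log^3n$ exceeds thirty million.

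For categorical data, the classical remedy for an unreliable approximation is an exact conditional test. Two examples show where that remedy stops.

- **Example 1.** Let $k=2$, and show every customer $\{1\}$. The equation $\Delta_2=0$ fixes $u_1$, so the randomized binomial test is exact.
- **Example 2.** Let $k=3$, and show each customer $\{1\}$ or $\{2\}$. The equation $\Delta_3=0$ fixes a weighted sum of two odds, which is a curved constraint on the natural parameters. Both sales counts are needed for sufficiency even on this curve. Conditioning therefore leaves nothing to test, as in the Behrens–Fisher problem.

In general there are $n-1$ nuisance parameters, and every customer may have seen a different assortment. We ask the following question.

> *Is there a test of $k\in S^*$ whose rejection probability is exactly $\alpha$ whenever $\Delta_k=0$, for every log and all scores? How much power must it give up?*

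### 1.1 Major Contributions

We show that such tests exist, and that their asymptotic loss of power can be made arbitrarily small.

First, we construct an exact pivot for $\Delta_k$ (Theorem 1). It gives unbiased tests and confidence intervals with exactly the nominal coverage. It also gives a finite-sample valid test of every property of $S^*$. No condition is imposed on the sample size, scores, revenues or offer sets.

Second, for bounded score ratios, the pivot approaches the Neyman–Pearson power bound as soon as $\underline\lambda L\gg\kappa_{\mathcal E}\log^2n$ (Theorem 2). For well-conditioned logs this means $L\gg n\log^2n$.

Third, we construct an exactly unbiased test that approaches the same bound as soon as $\underline\lambda L\gg\log n$ (Theorem 3). Compared with (2), this removes the factor $\kappa_{\mathcal E}^7n^3\log^2n$ and the condition on revenues, and it replaces asymptotic validity by an identity.

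### 1.2 Literature Review

Shen et al. (2023) is the closest work, and we adopt its model and its reduction to the signs of the gaps. For individual scores in ranking models, asymptotic normality is known on sparse comparison graphs (Gao et al. 2023, Fan et al. 2023, Han and Xu 2023). Finite-sample guarantees for MNL assortments rest on concentration inequalities and are conservative (Agrawal et al. 2019, Han et al. 2025, Lee and Oh 2026). Romano and Wolf (2000) combined conservative finite-sample coverage with asymptotic efficiency for the mean of a bounded variable. We know of no earlier exact and efficient test for the optimal assortment.

We borrow several ideas. Conditional tests and randomized p-values are classical (Lehmann and Romano 2005). Barber and Janson (2022) perturb a statistic before conditioning on it and obtain approximate validity in curved families. Møller et al. (2006) use exact auxiliary draws to cancel an unknown normalizing constant, whereas we use them to introduce one. Lemma 1 is a fixed-log relative of the unbiased estimator of Agrawal et al. (2019), and Lemma 2 is a form of Bernoulli race (Dughmi et al. 2017). Our second test is a discrete version of the method of Wijsman (1958) for constructing similar tests; see also Linnik (1968). We combine that method with the equation of Stein (1972) and the real-rootedness theorem of Heilmann and Lieb (1972).

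**Paper Organization.** Section 2 gives the model and the power benchmark. Section 3 presents the two procedures and their guarantees, and Section 4 concludes. The longer proofs are in the Supplementary Materials.

**Notations.** The basis vectors of $\mathbb R^n$ are $e_1,\dots,e_n$, and $e_0=0$. We write $x^y=\prod_ix_i^{y_i}$, and $[x^y]F$ is the coefficient of $x^y$ in $F$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The norm $\|\cdot\|_1$ of a signed measure is its total mass in absolute value. Constants $c,C>0$ may change from line to line.

## 2 Problem Setup

### 2.1 Multinomial Logit Choice Model

Let $n\ge2$. The no-purchase option is item $0$, with $u_0=1$, and $S^+=S\cup\{0\}$. A *log* is a fixed list of nonempty sets $S_1,\dots,S_L\subseteq[n]$. Customer $t$ independently chooses $o_t=i\in S_t^+$ with probability
$$p_{ti}=u_i\Big/\sum_{j\in S_t^+}u_j.$$
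Let $N_i$ be the number of purchases of product $i$. Let $M_i$ be the number of customers who were shown $i$ and bought nothing.

Fix $k$ with $r_k<r_1$, since otherwise $k\in S^*$ is known. Define
$$a_i=(r_i-r_k)_+,\qquad \mathcal I=\{i:a_i>0\},\qquad \psi=a^\top u,\qquad v_i=a_iu_i/\psi .$$
Then $\Delta_k=\psi-r_k$, and $v$ is a probability vector. Define also
$$Q(x)=\prod_t\Big(1+\sum_{i\in S_t}x_i\Big),\qquad c_j(y)=[x^y]\,(a^\top x)^jQ(x).$$
The vector $N$ is sufficient, and $\mathbb P(N=y)=c_0(y)u^y/Q(u)$. We call $y$ *attainable* if $c_0(y)>0$. Removing a purchase preserves attainability.

### 2.2 Inference on the Optimal Offer Set

A randomized test $\phi\in[0,1]$ of $\Delta_k\le0$ is *exactly unbiased* at level $\alpha$ if, for all scores, $\mathbb E\phi\le\alpha$ when $\Delta_k\le0$ and $\mathbb E\phi\ge\alpha$ when $\Delta_k\ge0$. The complement of such a test at level $1-\alpha$ tests $\Delta_k\ge0$ at level $\alpha$, so one construction serves both directions.

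For $b\in\mathbb R^n$ put $b_0=0$, and define $H_t$ by $b^\top H_tb=\operatorname{Var}(b_{o_t})$. The Fisher information for the log-scores is $H=H(u)=\sum_tH_t$. If every product is shown, $H$ is positive definite with nonpositive off-diagonal entries, so $H^{-1}$ is entrywise nonnegative. The Cramér–Rao variance of $\Delta_k$ is
$$\sigma^2=\psi^2\,v^\top H^{-1}v .$$
At $\Delta_k=0$ this is the variance in Theorem 3 of Shen et al. (2023), up to their normalization of the scores.

We measure the coverage of the log by
$$d=\min_{i\in[n]}\ \sum_{t:\,i\in S_t}\frac1{|S_t^+|}.$$
The following assumption concerns a sequence of problems in which $n$, $k$, the revenues, the scores and the log may all vary. It is used only for power.

**Assumption 1.** For a fixed $\kappa$, we have $\max_{0\le i,j\le n}u_i/u_j\le\kappa$. Moreover, $d/\log n\to\infty$.

**Remark 1.** Under the first condition, $\kappa^{-1}\le p_{ti}|S_t^+|\le\kappa$. Thus $d$ is, within a factor $\kappa$, the smallest expected number of sales of a product. Let $\mathbf L_{\mathcal E}$ be the Laplacian of Shen et al., with extreme nonzero eigenvalues $\underline\lambda$ and $\bar\lambda=\kappa_{\mathcal E}\underline\lambda$. Then $H(\mathbf 1)$ is $L\mathbf L_{\mathcal E}$ with row and column $0$ deleted. Its diagonal entries show that $d\ge\underline\lambda L/2$.

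The benchmark for power is standard. We prove it in Section EC.2.

**Proposition 1.** *Under Assumption 1, any test with level $\alpha$ on $\{\Delta_k<0\}$ has power at most $\Phi(\Delta_k/\sigma-z_\alpha)+o(1)$ when $\Delta_k\ge0$. The symmetric statement holds for the opposite hypothesis.*

## 3 Method

The parameter $\psi$ is the normalizing constant of $v$. Each draw from $v$, which we call a *phantom purchase*, therefore contributes a factor $1/\psi$ to the likelihood. We first generate such draws without knowing $u$, and then use them to make $\log\psi$ a natural parameter.

### 3.1 Phantom Purchases from Held-Out Customers

Let $o^{t\to0}$ be the outcome vector $o$ with customer $t$'s choice replaced by no purchase.

**Lemma 1.** *For every log, product $i$ and function $F$,*
$$\mathbb E\Big[\frac1{M_i+1}\sum_{t:\,o_t=i}F(o^{t\to0})\Big]=u_i\,\mathbb E\big[F(o)\,\mathbb I\{M_i\ge1\}\big].$$

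*Proof.* For $i\in S_t$, the map $o\mapsto o^{t\to0}$ is a bijection from $\{o_t=i\}$ onto $\{o_t=0\}$. It divides probabilities by $u_i$ and raises $M_i$ by one. The left side therefore equals $u_i\,\mathbb E\sum_{t:\,i\in S_t,\,o_t=0}F(o)/M_i$, and this sum has $M_i$ terms. $\square$

Consider a block of customers, with $N$ and $M$ computed within the block. For $T>0$, and with $1/0=\infty$, set
$$\omega(o)=\mathbb I\Big\{\sum_{i\in\mathcal I}a_i\frac{N_i+1}{M_i}\le T\,\mathbf 1^\top a\Big\},\qquad 
\Gamma_i=\frac{a_i}{T\,\mathbf 1^\top a}\cdot\frac{\sum_{t:\,o_t=i}\omega(o^{t\to0})}{M_i+1}.$$

**Lemma 2.** *We always have $\sum_i\Gamma_i\le1$. Let the block output $i$ with probability $\Gamma_i$, and nothing otherwise. It produces an output with probability $\psi\,\mathbb E\omega/(T\,\mathbf 1^\top a)$. Given that it does, the output has law exactly $v$.*

*Proof.* If some $\Gamma_i>0$, then $\omega(o')=1$ for some $o'=o^{t\to0}$. For every $j$, we have $N_j(o)\le N_j(o')+1$ and $M_j(o)+1\ge M_j(o')$. Hence $\sum_ja_jN_j/(M_j+1)\le T\,\mathbf 1^\top a$, which gives the first claim. Since $\omega=1$ forces $M_i\ge1$ for $i\in\mathcal I$, Lemma 1 gives $\mathbb E\Gamma_i=a_iu_i\,\mathbb E\omega/(T\,\mathbf 1^\top a)$. $\square$

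### 3.2 An Exact Pivot and Hypothesis Testing for $S^*$

**Algorithm 1** (input: the data, the vector $a$, and an integer $T\ge4$).

1. Set $\nu=(\mathbf 1^\top a)^2/\big(a^\top H(\mathbf 1)^{-1}a\big)$, or $\nu=1$ if some product is never shown. Set $m_0=\lceil T\sqrt\nu\,\rceil$ and $B=T^2m_0$.
2. Hold out each customer independently with probability $1/T$. Place each held-out customer in one of $B$ blocks, independently and uniformly. The other customers form the main sample.
3. Apply Lemma 2 to every block. Keep the first $m_0$ outputs, or all of them if there are fewer. Call them $I_1,\dots,I_m$.
4. Independently draw $J$ uniformly from $\{0,\dots,m\}$ and $V$ uniformly from $[0,1]$.
5. Compute $N$ and $c_j$ from the main sample. Set $Y=N+e_{I_1}+\dots+e_{I_J}$, and return
$$U(z)=\frac{\sum_{j<J}c_j(Y)z^{-j}+V\,c_J(Y)z^{-J}}{\sum_{j=0}^mc_j(Y)z^{-j}},\qquad z>0. \tag{3}$$

**Theorem 1 (Validity of Test).** *For every log and all positive scores, $U(z)$ is nondecreasing in $z$, and $U(\psi)$ is exactly uniform on $[0,1]$. Consequently:*

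1. *Rejecting $\Delta_k\le0$ when $U(r_k)\le\alpha$ is exactly unbiased at level $\alpha$.*
2. *The interval $\{z-r_k:\alpha/2<U(z)\le1-\alpha/2\}$ contains $\Delta_k$ with probability exactly $1-\alpha$.*

*Proof.* Condition on the assignment of customers and on which blocks produce an output. Then $m$ is fixed. By Lemma 2, $I_1,\dots,I_m$ are independent draws from $v$, and they are independent of $N$. Given $J=j$, the generating function of $Y$ is
$$\frac{Q(u_1x_1,\dots,u_nx_n)}{Q(u)}\Big(\frac{\sum_ia_iu_ix_i}{\psi}\Big)^j.$$
Hence $\mathbb P(Y=y\mid J=j)=c_j(y)\psi^{-j}u^y/Q(u)$. The factor $u^y/Q(u)$ does not depend on $j$, so
$$\mathbb P(J=j\mid Y)=\frac{c_j(Y)\,\psi^{-j}}{\sum_{l=0}^mc_l(Y)\,\psi^{-l}}. \tag{4}$$
Thus $U(\psi)$ is the randomized probability integral transform of $J$, and it is uniform.

The law proportional to $c_j(Y)z^{-j}$ decreases stochastically as $z$ grows. Since $U(z)$ is the mean of a nonincreasing function of $j$ under that law, $U$ is nondecreasing. Both consequences follow. $\square$

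Run the algorithm for each $k$ with $r_k<r_1$. Declare $k$ *out* if its p-value $U(r_k)$ is at most $\alpha/2$, and *in* if it exceeds $1-\alpha/2$. Products with $r_k=r_1$ are declared in, and $n+1$ is declared out.

**Corollary 1.** *Let $\widehat{\mathcal K}$ be the set of $k\in[n]$ such that $k$ is not declared out and $k+1$ is not declared in. For every log and all scores, $\mathbb P(K^*\in\widehat{\mathcal K})\ge1-\alpha$. For any property set $\mathcal K_0$, rejecting $K^*\in\mathcal K_0$ when $\widehat{\mathcal K}\cap\mathcal K_0=\varnothing$ therefore has level $\alpha$.*

*Proof.* Coverage fails only if $K^*$ is declared out or $K^*+1$ is declared in. By Theorem 1, each event has probability at most $\alpha/2$. $\square$

Examples 1, 2, 3 and 6 in Section 2.2 of Shen et al. (2023) each concern the sign of a single gap, so they can be tested at the full level $\alpha$. The next theorem, proved in Section EC.3, shows that such tests lose almost nothing.

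**Theorem 2 (Power of Test).** *Fix $\alpha\in(0,1)$, $\eta>0$ and an integer $T\ge T_0(\kappa,\alpha,\eta)$. Suppose that Assumption 1 holds and $d/(\sqrt\nu\log k)\to\infty$. Then*
$$\limsup\ \sup_{z>0}\Big|\mathbb P\big(U(z)\le\alpha\big)-\Phi\Big(\frac{\psi-z}\sigma-z_\alpha\Big)\Big|\le\eta .$$

**Remark 2.** By Cauchy–Schwarz, $\nu\le\mathbf 1^\top H(\mathbf 1)\mathbf 1=L(\mathbf L_{\mathcal E})_{00}\le\bar\lambda L$. Both conditions on $d$ therefore hold when $\underline\lambda L\gg\kappa_{\mathcal E}\log^2n$.

**Remark 3 (Computation).** Suppose the logged assortments are revenue-ordered, and $L_i$ main customers see product $i$. Then
$$c_0(y)=\prod_i\binom{L_i-\sum_{l>i}y_l}{y_i},\qquad c_j(y)=\sum_{\beta:\ \mathbf 1^\top\beta=j}\frac{j!\,a^\beta}{\prod_i\beta_i!}\,c_0(y-\beta).$$
One pass from $i=n$ to $1$, tracking $\sum_{l>i}\beta_l$, evaluates (3) in $O(L+nm^2)$ arithmetic operations.

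For a general log, $c_j(y)$ is a permanent divided by known factorials. The matrix has one indicator row for each main customer's set $S_t^+$, and $j$ rows equal to $(0,a)$. Column $i$ is repeated $y_i$ times, and column $0$ is repeated until the matrix is square. Permanents of nonnegative matrices admit a fully polynomial randomized approximation scheme (Jerrum et al. 2004). So (3) can be computed within $\epsilon$, with probability $1-\epsilon$, in time polynomial in the size of the matrix and $1/\epsilon$. This raises the level by at most $2\epsilon$.

### 3.3 An Exact Test for Sparse Logs

Exact phantoms are in limited supply. If a procedure returns $m$ independent draws from $v$, the probabilities of the outputs $(i,\dots,i)$ and $(j,\dots,j)$ have ratio $(a_iu_i/a_ju_j)^m$ for distinct $i,j\in\mathcal I$. Comparing degrees in $u_i$ shows that product $i$ must have been shown at least $m$ times. Our second test works with the coefficients $c_j$ of the whole log and draws no phantoms.

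For attainable $N$, define
$$\hat u_i(N)=\frac{c_0(N-e_i)}{c_0(N)},\qquad 
\hat M_i(N)=\frac{(N_i+1)\,c_0(N+e_i)}{c_0(N)},\qquad 
\mathcal AG(N)=\sum_ia_i\hat u_i(N)\,G(N-e_i).$$
Differentiating $Q$ in $x_i$ shows that $\hat M_i=\mathbb E[M_i\mid N]$. Shifting the summation index gives $\mathbb E\,\mathcal AG=\sum_ia_iu_i\,\mathbb E[G\,\mathbb I\{\hat M_i>0\}]$. Hence, if $G$ vanishes wherever some $\hat M_i=0$,
$$\phi=\alpha+\mathcal AG-r_kG\qquad\text{satisfies}\qquad\mathbb E\phi=\alpha+\Delta_k\,\mathbb EG. \tag{5}$$
The difficulty is to find $G\ge0$ such that $\phi$ is powerful and lies in $[0,1]$ for every possible data set. The following lemma, proved in Section EC.5, provides the structure we need.

**Lemma 3.** *For every attainable $N$, there are positive numbers $\lambda_l(N)$ such that*
$$D_N(\zeta):=\sum_{j\ge0}\frac{c_j(N)}{c_0(N)}\frac{\zeta^j}{j!}=\prod_l(1+\lambda_l\zeta).$$

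Let $P_j=\sum_l\lambda_l^j$, and define
$$\hat\psi=P_1=a^\top\hat u,\qquad\hat\sigma^2=P_2,\qquad\rho=P_3/\hat\sigma^3,\qquad X=(\hat\psi-r_k)/\hat\sigma .$$
These statistics depend only on $c_0(N),\dots,c_3(N)$.

Let $Z_0$ be standard normal. Given $\alpha$ and $\eta$, choose a smooth nondecreasing $h:\mathbb R\to(0,1)$, constant near $\pm\infty$, with
$$\mathbb Eh(Z_0)=\alpha,\qquad\sup_\delta|\mathbb Eh(Z_0+\delta)-\Phi(\delta-z_\alpha)|\le\eta/2 .$$
To obtain one, smooth the indicator of $(z_\alpha,\infty)$, shift it to restore its mean, and mix it with the constant $\alpha$. The function
$$f(x)=e^{x^2/2}\int_x^\infty(h(y)-\alpha)e^{-y^2/2}\,dy$$
is nonnegative and solves Stein's equation $xf-f'=h-\alpha$. Near $\pm\infty$ it is a multiple of Mills' ratio, so $f$, $f'$, $xf'$ and $f''$ are bounded.

For $\epsilon>0$, put $\ell=\epsilon^{-2}+\log(2n)$. Writing $[x]_0^1$ for $x$ clipped to $[0,1]$, define
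$$\Lambda=-\log\sum_{i=1}^n\big(e^{-N_i}+e^{-\hat M_i}\big),\qquad
\chi=\Big[2-\frac\rho{\epsilon^3}\Big]_0^1\,\Big[\frac\Lambda\ell-1\Big]_0^1,\qquad 
G=\chi\,\frac{f(X)}{\hat\sigma}. \tag{6}$$
Set $\chi=G=0$ if $\hat\sigma=0$.

**Theorem 3.** *There is $\epsilon>0$, depending only on $\alpha$ and $\eta$, such that $\phi$ defined by (5) and (6) has the following properties.*

1. *For every log and every attainable $N$, we have $0\le\phi\le1$. For all scores, $\mathbb E\phi=\alpha+\Delta_k\,\mathbb EG$ with $G\ge0$. In particular, $\phi$ is exactly unbiased.*
2. *Under Assumption 1, $\limsup|\mathbb E\phi-\Phi(\Delta_k/\sigma-z_\alpha)|\le\eta$.*

The proof is in Section EC.4. Corollary 1 holds with these tests in place of Algorithm 1.

## 4 Conclusion

Membership in the optimal MNL assortment can be tested exactly from any fixed log. With bounded score ratios and many more than $\log n$ expected sales per product, exactness costs an arbitrarily small amount of power.

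Both procedures are randomized, and neither covers offer sets chosen in response to earlier choices. For general logs, exact evaluation involves permanents. We have not optimized the constants or studied the procedures numerically. It remains open whether a single pivot, exact for all $z$ and $\alpha$ at once, can be efficient throughout the range of Theorem 3.

---

# Supplementary Materials

## EC.1 Auxiliary Lemmas

Put $g=H^{-1}v$, $s^2=v^\top g$ and $Z=g^\top(N-\mathbb EN)/s$, so that $\sigma=\psi s$. Let $\mu_x$ be the law of $N$ under the scores $u_i\exp(xg_i/s)$. We identify $v$ with the law of $e_I$ for $I\sim v$, and $*$ denotes convolution. The three lemmas below are proved in Section EC.5.

**Lemma EC.1.** *Suppose Assumption 1 holds.*

*(a) For every $b$, $\|b\|_\infty^2\le2\kappa\,b^\top Hb/d$. In particular, $s\le\|g\|_\infty/s\le\sqrt{2\kappa/d}$.*

*(b) Uniformly for bounded $x$, $d\mu_x/d\mu_0=\exp(xZ-x^2/2+o(1))$, where the $o(1)$ is nonrandom. Under $\mu_x$, $Z-x$ is asymptotically standard normal.*

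The next lemma is the key to both power results. It says that adding phantoms is indistinguishable from moving the scores in the least favorable direction.

**Lemma EC.2.** *Suppose Assumption 1 holds.*

*(a) $\|\mu_0*v-(1+sZ)\mu_0\|_1=o(s)$.*

*(b) For every fixed $\tau$, $\max_{0\le j\le\tau/s}\|\mu_0*v^{*j}-\mu_{js}\|_1\to0$.*

The last lemma is deterministic and holds for every log. Write $\nabla_iF(N)=F(N)-F(N-e_i)$, and put
$$w_i=a_i\hat u_i,\qquad\delta_i=\nabla_i\hat\psi,\qquad\lambda_*=\max_l\lambda_l .$$
Indices with $N_i=0$ have $w_i=0$ and are omitted from sums.

**Lemma EC.3.** *Let $N$ be attainable and $N_i\ge1$.*

*(a) For $j=1,2,3$, we have $0\le\nabla_iP_j\le j\lambda_*^{j-1}\delta_i$ and $\sum_iw_i\nabla_iP_j\le jP_{j+1}$. For $j=1$ the latter is an equality.*

*(b) For every product $j$, $-1\le\nabla_i\hat M_j\le0$.*

*(c) If $N_i\ge2$, then $w_i/N_i\le\delta_i\le\hat\sigma\,\big(1/N_i+1/\hat M_i(N-e_i)\big)^{1/2}$.*

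*(d) If $\hat M_j(N)>0$, then $\sum_iw_i|\nabla_i\hat M_j|\le\hat M_j(N)\,\delta_j(N+e_j)$.*

## EC.2 Proof of Proposition 1

Pass to a subsequence along which $\Delta_k/\sigma\to\delta$. We may assume $\delta<\infty$. Fix $x>\delta$. Since $g\ge0$ and $\|g\|_\infty/s\to0$, the value of $\psi$ under $\mu_{-x}$ is
$$\psi\sum_iv_i\exp(-xg_i/s)=\psi-(x+o(1))\sigma,$$
which is eventually below $r_k$. The test therefore has level $\alpha$ under $\mu_{-x}$. By sufficiency, Lemma EC.1(b) and the Neyman–Pearson lemma, its power under $\mu_0$ is at most $\Phi(x-z_\alpha)+o(1)$. Let $x\downarrow\delta$. The opposite hypothesis is handled with $\mu_x$. $\square$

## EC.3 Proof of Theorem 2

Take $T\ge4\kappa$. Constants $c,C$ depend only on $\kappa$.

**Step I: the main sample keeps almost all the information.** By Chernoff's bound and a union bound, the main sample has coverage at least $d/2$ with probability tending to one.

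We use the matrix Chernoff bound (Tropp 2012, Theorem 1.1). Suppose independent positive semidefinite $n\times n$ matrices have norms at most $R$, and their sum has a mean of norm $q$. Then the sum has norm at least $2q$ with probability at most $n(e/4)^{q/R}$.

By Lemma EC.1(a), $H_t\preceq(2\kappa/d)H$. Apply the bound to the matrices $\mathbb I\{t\text{ held out}\}\,H^{-1/2}H_tH^{-1/2}$, with $q=1/T$. With probability tending to one, the information of the main sample lies between $(1-2/T)H$ and $H$. Its Cramér–Rao variance then satisfies
$$\sigma^2\le\sigma_{\rm main}^2\le\sigma^2/(1-2/T). \tag{EC.1}$$

The matrices $H(u)$ and $H(\mathbf 1)$ are within a factor $\kappa$ in the semidefinite order, and $H(\mathbf 1)^{-1}$ is entrywise nonnegative. Hence $c\nu\le\psi^2/\sigma^2\le C\nu$. In particular $\nu\to\infty$, by Lemma EC.1(a).

**Step II: there are enough phantoms.** Fix a block. Averaged over the assignment, its counts $M_i$ and $N_i$ are sums of independent Bernoulli variables. They satisfy $\mathbb EN_i=u_i\mathbb EM_i$, and both means are at least $d/(\kappa TB)\gg\log k$. With probability tending to one, $M_i\ge\mathbb EM_i/2$ and $N_i+1\le2\mathbb EN_i$ for all $i\in\mathcal I$. Then $(N_i+1)/M_i\le4\kappa\le T$, so $\omega=1$.

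By Markov's inequality, with probability tending to one, the means of $\omega$ given the assignment sum to at least $B/2$ over the blocks. On that event, Lemma 2 shows that the number of outputs is a sum of conditionally independent Bernoulli variables with mean at least $B/(2\kappa T)\ge2m_0$. Since $m_0\to\infty$, we get $\mathbb P(m=m_0)\to1$.

**Step III: the limit of the pivot.** Condition on the assignment and on the successful blocks, within the events above. From now on $s$, $g$ and $\mu_x$ refer to the main sample. Pass to a subsequence along which $ms\to\tau\in[cT,CT]$.

Let $\widetilde{\mathbb P}$ be the law under which $J$ is uniform and $Y$ has law $\mu_{Js}$ given $J$. By Lemma EC.2(b), the laws of $(J,Y)$ under $\mathbb P$ and $\widetilde{\mathbb P}$ are at $\|\cdot\|_1$ distance $o(1)$. The expected distance between the two conditional laws of $J$ given $Y$ is at most twice that.

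Put $W=g^\top(Y-\mathbb EN)/s$. By Lemma EC.1(b),
$$\widetilde{\mathbb P}(J=j\mid Y)\propto\exp\big(jsW-(js)^2/2+o(1)\big).$$
Moreover, $(sJ,\,W-sJ)$ converges in law to an independent pair $(\Theta,Z_0)$, where $\Theta$ is uniform on $[0,\tau]$.

Fix $\delta$ and take $z=\psi\exp(-\delta s)$. The weights in (3) are those in (4) multiplied by $\exp(\delta sj)$. These factors are bounded above and below, so the $o(1)$ approximation survives reweighting. Riemann sums then give
$$U(z)\ \xrightarrow{\ d\ }\ \frac{\int_0^\Theta\exp(-(x-\Theta-Z_0-\delta)^2/2)\,dx}{\int_0^\tau\exp(-(x-\Theta-Z_0-\delta)^2/2)\,dx}.$$
The limit is strictly monotone in $Z_0$, so it has no atoms. As $\tau\to\infty$, it converges in probability to $\Phi(-Z_0-\delta)$. This variable is at most $\alpha$ with probability $\Phi(\delta-z_\alpha)$.

Finally, $(\psi-z)/\sigma=\delta\,\sigma_{\rm main}/\sigma+o(1)$. By (EC.1), the claimed approximation holds to any accuracy on any finite grid of values $\delta$, once $T$ is large. Both functions being compared are monotone in $z$, so a sufficiently fine and wide grid gives the supremum. $\square$

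## EC.4 Proof of Theorem 3

We have $G\ge0$, and $G>0$ implies $\hat M_i\ge\Lambda>0$ for all $i$. Thus (5) applies. In Steps I and II we prove that, for small $\epsilon$ and every attainable $N$,
$$\big|\phi-\alpha-\chi\,(h(X)-\alpha)\big|\le C\epsilon, \tag{EC.2}$$
where $C$ depends only on $h$. The quantity $\alpha+\chi(h(X)-\alpha)$ lies in the range of $h$, which is a compact subset of $(0,1)$. Part 1 therefore follows from (EC.2).

**Step I: the cutoff varies slowly.** If $\chi$ vanishes at $N$ and at every $N-e_i$, then $\phi=\alpha$ and (EC.2) is trivial. Otherwise $\chi(N^\circ)>0$ at one of these points $N^\circ$.

By Lemma EC.3(b), removing a purchase changes $\Lambda$ by at most one. Hence all $N_j$ and $\hat M_j(N)$ are at least $\ell-1\ge\epsilon^{-2}$. Parts (b) and (c) then give
$$\delta_i\le2\epsilon\hat\sigma\quad\text{for all }i. \tag{EC.3}$$
By part (a), $0<\hat\sigma(N^\circ)\le\hat\sigma$. Since $\rho(N^\circ)\le2\epsilon^3$, part (a) also gives
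$$\lambda_*^3\le P_3\le2\epsilon^3\hat\sigma^3+6\epsilon\hat\sigma\lambda_*^2 .$$
It follows that $\lambda_*\le7\epsilon\hat\sigma$, that $\rho\le C\epsilon^3$, and that $\nabla_iP_2\le28\epsilon^2\hat\sigma^2$.

Write $\langle b\rangle=\hat\sigma^{-1}\sum_iw_ib_i$. By part (a) and $P_4\le\lambda_*P_3$,
$$\Big\langle\frac{\delta}{\hat\sigma}\Big\rangle=1,\qquad
\Big\langle\frac{\nabla P_2}{\hat\sigma^2}\Big\rangle\le2\rho,\qquad
\Big\langle\frac{\nabla P_3}{\hat\sigma^3}\Big\rangle\le21\epsilon\rho. \tag{EC.4}$$
Since $|\nabla_i\rho|\le C(\nabla_iP_3/\hat\sigma^3+\rho\,\nabla_iP_2/\hat\sigma^2)$, we obtain $\langle|\nabla\rho|\rangle\le C\epsilon^4$. This controls the first factor of $\chi$.

For the second factor, part (c) and (EC.3) give $\langle|\nabla N_j|\rangle=w_j/\hat\sigma\le2\epsilon N_j$. Applied at $N+e_j$, part (c) gives $\delta_j(N+e_j)\le2\epsilon\,\hat\sigma(N+e_j)$. Part (a) at that point, with $\lambda_*\le\hat\sigma$, gives $(1-4\epsilon)\hat\sigma^2(N+e_j)\le\hat\sigma^2(N)$. Part (d) therefore yields $\langle|\nabla\hat M_j|\rangle\le4\epsilon\hat M_j$.

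Let $q_1,\dots,q_{2n}$ list the numbers $N_j$ and $\hat M_j$. The partial derivatives of $\Lambda$ in these variables are the probabilities $\pi_j=\exp(\Lambda-q_j)$. They change by a factor at most $e^2$ when every $q_j$ moves by at most one. Hence
$$\langle|\nabla\Lambda|\rangle\le C\epsilon\sum_j\pi_jq_j=C\epsilon\Big(\Lambda-\sum_j\pi_j\log\pi_j\Big)\le C\epsilon\big(\Lambda+\log(2n)\big).$$
If $\Lambda>2\ell+1$, the second factor of $\chi$ equals one at $N$ and at every $N-e_i$. Otherwise the last bound is at most $C\epsilon\ell$. Combining the two factors gives
$$\langle|\nabla\chi|\rangle\le C\epsilon. \tag{EC.5}$$

**Step II: Stein's equation.** Put $G_0=f(X)/\hat\sigma$ and $b_i=1-\nabla_iP_2/\hat\sigma^2\in[1/2,1]$. Because $f$, $xf'$ and $f''$ are bounded,
$$\hat\sigma G_0(N-e_i)=\frac1{\sqrt{b_i}}\,f\Big(\frac{X-\delta_i/\hat\sigma}{\sqrt{b_i}}\Big)
=f(X)-f'(X)\frac{\delta_i}{\hat\sigma}+O\Big(\frac{\delta_i^2+\nabla_iP_2}{\hat\sigma^2}\Big).$$
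The middle expression is also bounded. Since $\sum_iw_i=\hat\psi$,
$$\phi-\alpha=(\hat\psi-r_k)G-\chi\sum_iw_i\nabla_iG_0-\sum_iw_i\,G_0(N-e_i)\,\nabla_i\chi .$$
The first term is $\chi Xf(X)$. By (EC.3) and (EC.4), the second is $-\chi f'(X)+O(\epsilon)$. By (EC.5), the third is $O(\epsilon)$. Stein's equation now gives (EC.2).

**Step III: power.** Suppose Assumption 1 holds. For attainable $N$,
$$(\mu_0*v^{*j})(N)=\mu_0(N)\,\frac{c_j(N)}{c_0(N)\,\psi^j}. \tag{EC.6}$$
With $j=1$, Lemma EC.2(a) gives $(\hat\psi-\psi)/\sigma=Z+o_P(1)$.

Fix $x>0$, and let $j$ be Poisson with mean $x/s$, so that $js\to x$ in probability. Averaging (EC.6) over $j$ and using Lemmas EC.1(b) and EC.2(b), we get
$$\exp(-x\psi/\sigma)\,D_N(x/\sigma)=\exp(xZ-x^2/2)+o_P(1).$$
Put $\Psi(y)=y-\log(1+y)$. Taking logarithms and using Lemma 3 gives $\sum_l\Psi(x\lambda_l/\sigma)\to x^2/2$ in probability.

The function $4\Psi(y)-\Psi(2y)$ vanishes at $0$ and is strictly increasing for $y>0$. By the cases $x=1$ and $x=2$, its sum over $y=\lambda_l/\sigma$ tends to zero. Hence $\lambda_*/\sigma\to0$. Since $\Psi(y)\sim y^2/2$ at zero, it follows that $\hat\sigma/\sigma\to1$ and $\rho\le\lambda_*/\hat\sigma\to0$, all in probability.

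By Chernoff's bound, all $N_i$ and $M_i$ exceed $d/(2\kappa)$ with probability tending to one. By Markov's inequality, the conditional probability of this event given $N$ exceeds $1/2$ with probability tending to one. In that case all $N_i$ and $\hat M_i$ exceed $d/(4\kappa)\gg\ell$. Hence $\mathbb P(\chi=1)\to1$.

Along any subsequence with $\Delta_k/\sigma\to\delta\in[-\infty,\infty]$, we therefore have
$$\mathbb E\big[\alpha+\chi(h(X)-\alpha)\big]\to\mathbb Eh(Z_0+\delta).$$
Part 2 follows from (EC.2) once $C\epsilon\le\eta/2$. $\square$

## EC.5 Proof of Technical Lemmas

### EC.5.1 Proof of Lemma EC.1

For $i\in S_t$,
$$b^\top H_tb\ge\min_y\big\{p_{t0}y^2+p_{ti}(b_i-y)^2\big\}\ge\frac{b_i^2}{2\kappa|S_t^+|}.$$
Summing over $t$ gives the first claim in (a). The second follows from $g^\top Hg=s^2=v^\top g\le\|g\|_\infty$.

For bounded $x$, each choice probability under $\mu_x$ differs from its original value by a factor $1+O(d^{-1/2})$. A variance is a minimum of mean squares. Thus the information $H^{(x)}$ under $\mu_x$ satisfies
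$$(1-Cd^{-1/2})H\preceq H^{(x)}\preceq(1+Cd^{-1/2})H. \tag{EC.7}$$
The function $\log\mathbb E\exp(xZ)$ vanishes at zero together with its first derivative. Its second derivative is $g^\top H^{(x)}g/s^2=1+o(1)$. It therefore equals $x^2/2+o(1)$. This gives the density in (b), and convergence of moment generating functions gives the normal limit. $\square$

### EC.5.2 Proof of Lemma EC.2

**Part (a).** We prove the bound
$$\|\mu_0*v-(1+sZ)\mu_0\|_1\le Cs\big(d^{-1/2}+\sqrt n\exp(-cd)\big). \tag{EC.8}$$
The proof works for every probability vector $v$, with $g$, $s$ and $Z$ defined from it. The constants depend only on $\kappa$.

Put $\bar g_t=\mathbb Eg_{o_t}$ and $\xi_t=g_{o_t}-\bar g_t$. Then $\sum_t\xi_t=sZ$ and $\sum_t\mathbb E\xi_t^2=s^2$. The equation $v=Hg$ reads $v_i=\sum_{t:\,i\in S_t}p_{ti}(g_i-\bar g_t)$. Let $o_t'$ be an independent copy of $o_t$. For any function $\varphi$ with $|\varphi|\le1$,
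$$\sum_iv_i\,\mathbb E[\varphi(N+e_i)-\varphi(N)]
=\sum_t\mathbb E\big[(g_{o_t'}-\bar g_t)\,\varphi(N+e_{o_t'})\big]
=\sum_t\sum_{j\in S_t^+}p_{tj}\,\mathbb E[\xi_t\,\varphi(N+e_j)]. \tag{EC.9}$$
The second equality exchanges $o_t$ and $o_t'$, which leaves $N+e_{o_t'}$ unchanged.

Let a superscript $(t)$ denote counts without customer $t$. Put $\check u_j^{(t)}=N_j^{(t)}/(M_j^{(t)}+1)$ and $\bar M_j=\mathbb EM_j\ge d/\kappa$. For $j\ge1$, Lemma 1 applied to the other customers, given $o_t$, yields
$$\mathbb E[\xi_t\,\varphi(N+e_j)]=\mathbb E\big[\xi_t\,\varphi(N)\,\check u_j^{(t)}/u_j\big]+\mathbb E\big[\xi_t\,\varphi(N+e_j)\,\mathbb I\{M_j^{(t)}=0\}\big].$$
The last term is at most $\mathbb E|\xi_t|\exp(1-\bar M_j)$ in absolute value. By the Cauchy–Schwarz and Jensen inequalities, these terms contribute at most
$$s\Big(\sum_ju_j\bar M_j\exp(2-2\bar M_j)\Big)^{1/2}\le Cs\sqrt n\exp(-cd)$$
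to (EC.9). The remaining terms add up to
$$\mathbb E\Big[\varphi(N)\Big(sZ+\sum_t\xi_tR_t\Big)\Big],\qquad R_t=\sum_{j\in S_t}p_{tj}\Big(\frac{\check u_j^{(t)}}{u_j}-1\Big).$$
It remains to show that $\mathbb E(\sum_t\xi_tR_t)^2\le Cs^2/d$.

For a function $R$ of the outcomes, let $R=\sum_AR^A$ be its Hoeffding decomposition over sets $A$ of customers. Define a norm by $\|R\|_*^2=\sum_A(1+|A|)\,\mathbb E(R^A)^2$. Writing $o_{-t'}$ for all outcomes except that of customer $t'$, we have
$$\|R\|_*^2\le(\mathbb ER)^2+2\sum_{t'}\mathbb E\operatorname{Var}(R\mid o_{-t'}).$$
Since $R_t$ does not depend on $o_t$, the product $\xi_tR_t^A$ is a Hoeffding component indexed by $A\cup\{t\}$. Orthogonality and Cauchy–Schwarz give
$$\mathbb E\Big(\sum_t\xi_tR_t\Big)^2=\sum_A\mathbb E\Big(\sum_{t\in A}\xi_tR_t^{A\setminus\{t\}}\Big)^2\le\sum_t\mathbb E\xi_t^2\,\|R_t\|_*^2 .$$
By the triangle inequality, it suffices to prove $\|\check u_j^{(t)}/u_j-1\|_*^2\le C/d$.

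By Lemma 1, the mean of this variable is at most $\exp(1-\bar M_j)$ in absolute value. Now take $t'\ne t$ with $j\in S_{t'}$. Let $N'$ and $M'$ be the counts for product $j$ without $t$ and $t'$. Comparing $\check u_j^{(t)}$ with $N'/(M'+1)$ gives
$$\mathbb E\operatorname{Var}(\check u_j^{(t)}\mid o_{-t'})\le p_{t'0}\,\mathbb E\Big[\frac{u_j}{(M'+1)^2}+\frac{N'^2}{(M'+1)^4}\Big]\le\frac{Cp_{t'0}}{\bar M_j^2}.$$
The last step uses Cauchy–Schwarz, $\mathbb EN'^4\le C\bar M_j^4$, and $\mathbb E(M'+1)^{-8}\le C\bar M_j^{-8}$. Both moment bounds follow from Chernoff's inequality. Summing over $t'$ gives $C/\bar M_j$, which proves (EC.8).

**Part (b).** For $0\le x\le\tau$, apply (EC.8) at the scores of $\mu_x$, keeping $v$ fixed. The direction is then $g^{(x)}=(H^{(x)})^{-1}v$. By (EC.7), $(g^{(x)}-g)^\top N$ has standard deviation $O(s/\sqrt d)$ under $\mu_x$. Hence, uniformly in $x$,
$$\big\|\mu_x*v-\big(1+s(Z-\mathbb E_xZ)\big)\mu_x\big\|_1=o(s).$$
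Also, $\partial_x\mu_x=(Z-\mathbb E_xZ)\mu_x$ and $\|\partial_x^2\mu_x\|_1\le2\operatorname{Var}_xZ=O(1)$. Taylor's formula therefore gives $\|\mu_x*v-\mu_{x+s}\|_1=o(s)$. Convolution with $v$ contracts $\|\cdot\|_1$, so summing over at most $\tau/s$ steps proves (b). $\square$

### EC.5.3 Proof of Lemmas 3 and EC.3

Let $\mathbb H$ be the open upper half-plane. A polynomial $R$ is *stable* if it has no zero in $\mathbb H^n$. Factoring in one variable shows that a stable $R$ satisfies $\operatorname{Im}(\partial_iR/R)\le0$ on $\mathbb H^n$.

Define
$$F_N(b)=[x^N]\exp(b^\top x)\,Q(x)=\prod_i\frac{(\partial_{x_i}+b_i)^{N_i}}{N_i!}\,Q(x)\Big|_{x=0}.$$
The polynomial $Q$ is stable. If $\operatorname{Im}b_i<0$, then $(\partial_i+b_i)R=R\,(\partial_iR/R+b_i)$ is stable whenever $R$ is. Let $x\to0$ and apply Hurwitz's theorem, noting that $F_N(0)=c_0(N)>0$. This shows that $F_N$ has no zero in $(-\mathbb H)^n$. Its coefficients are real, so it is stable.

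We have $D_N(\zeta)=F_N(\zeta a)/F_N(0)$. Approximating $a$ by positive vectors shows that $D_N$ has no zero in $\mathbb H$. Its coefficients are nonnegative and $D_N(0)=1$, which proves Lemma 3.

**Part (a).** Since $\partial_iF_N=F_{N-e_i}$, the real rational function $D_{N-e_i}/D_N$ has nonpositive imaginary part on $\mathbb H$. Its poles are therefore simple with positive residues, and its polynomial part is affine and nonincreasing. The function is positive for $\zeta>0$ and equals one at zero. Hence
$$\frac{D_{N-e_i}(\zeta)}{D_N(\zeta)}=\mathbb E\frac1{1+\zeta W_i}$$
for a random variable $W_i$ with values in $[0,\lambda_*]$.

Put $m_j=\mathbb EW_i^j$. Taking logarithms and comparing coefficients gives
$$\nabla_iP_1=m_1,\qquad\nabla_iP_2=2m_2-m_1^2,\qquad\nabla_iP_3=3m_3-3m_1m_2+m_1^3 .$$
Since $m_1^2\le m_2$ and $m_1m_2\le m_3$, we get $0\le\nabla_iP_j\le jm_j\le j\lambda_*^{j-1}\delta_i$.

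Next, the identity $D_N'=\sum_iw_iD_{N-e_i}$ becomes
$$\sum_l\frac{\lambda_l}{1+\zeta\lambda_l}=\sum_iw_i\,\mathbb E\frac1{1+\zeta W_i}.$$
Hence $\sum_iw_i\mathbb EW_i^j=P_{j+1}$, which completes (a). The argument applies to any nonnegative vector $a$. Taking $a=e_j$ shows that each $\hat u_j$ is nondecreasing in $N$.

**Part (b).** Let $\hat u^{(t)}$ be computed from the log without customer $t$. If $N$ is attainable in that log, then
$$\mathbb P(o_t=0\mid N)=\Big(1+\sum_{j\in S_t}\hat u_j^{(t)}(N)\Big)^{-1}.$$
Otherwise this probability is zero. So each of these probabilities weakly increases when a purchase is removed. Their sum is $L-\mathbf 1^\top N$, which increases by exactly one. Since $\hat M_j$ is a partial sum, (b) follows.

**Part (c).** A stable polynomial with nonnegative coefficients is log-concave on the positive orthant. This is due to Gårding (1959) for homogeneous polynomials, and homogenization preserves stability by Borcea et al. (2009, Theorem 4.5). By continuity, the negative Hessian $\Sigma$ of $\log F_N$ at zero is positive semidefinite. Direct differentiation gives
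$$\Sigma_{ij}=\hat u_i\nabla_i\hat u_j\ge0,\qquad(\Sigma a)_i=\hat u_i\delta_i,\qquad a^\top\Sigma a=\hat\sigma^2 .$$
Since $\hat u_i(N)=N_i/\hat M_i(N-e_i)$, part (b) gives
$$\frac{\Sigma_{ii}}{\hat u_i^2}=1-\frac{N_i-1}{N_i}\cdot\frac{\hat M_i(N-e_i)}{\hat M_i(N-2e_i)}\in\Big[\frac1{N_i},\ \frac1{N_i}+\frac1{\hat M_i(N-e_i)}\Big].$$
Now use $a_i\Sigma_{ii}\le(\Sigma a)_i\le\hat\sigma\sqrt{\Sigma_{ii}}$.

**Part (d).** The definitions give $w_i\hat M_j(N-e_i)\le a_i\hat u_i(N+e_j)\,\hat M_j(N)$. Sum over $i$, subtract $\hat\psi(N)\hat M_j(N)$, and use (b). $\square$
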